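# Scenario approach for bandlimited minmax problems: the optimal sample size, and its leading constant in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assif, Chatterjee and Banavar bounded the number of i.i.d. scenarios needed to approximate a nonconvex minmax problem whose costs are trigonometric polynomials in the uncertain parameter. We determine how far their bound can be improved, in the worst case over costs and sampling measures. Suppose that the polynomials have $n$ variables, $q=(2M+1)^n$ coefficients and $L^2$ norm at most $B$. Let $\epsilon\le B$ be the accuracy, $\tau\le1/4$ a lower bound on the tail probability, and $\beta\le1/4$ the permitted probability of failure. We find the optimal sample size up to absolute constants for all such parameters. When $n$ and $\ln(1/\tau)/\ln(eB/\epsilon)$ both tend to infinity, we show that it equals

$$
\frac{1+o(1)}{\tau}\Big(\frac q2\ln\frac B\epsilon+\frac q4\ln\min\Big\{n,\ln\frac1\tau\Big\}+\ln\frac1\beta\Big),
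$$

uniformly in the remaining parameters. Thus the dimension of the uncertainty has a cost beyond the number of coefficients, and this cost persists at fixed accuracy.

## §1. The problem, earlier bounds, and a statement of our results

### §1.1. Bandlimited minmax problems

Fix positive integers $n$ and $M$, and put $Q:=2M+1$ and $q:=Q^n$. The uncertainty set is one full period, $\Theta:=\mathbb R^n/\mathbb Z^n$. Let $\mathcal T$ be the $q$-dimensional space of real trigonometric polynomials with frequencies in $[-M,M]^n\cap\mathbb Z^n$. It carries the inner product and the norm $\|\cdot\|$ of $L^2$ with respect to Lebesgue measure.

Let $X$ be a nonempty subset of a Euclidean space. Let $f:X\times\Theta\to\mathbb R$ be lower semicontinuous, and let $\mathbb P$ be a fully supported probability measure on $\Theta$. Given i.i.d. points $\theta_1,\theta_2,\dots$ with law $\mathbb P$, the robust value and its scenario approximation are

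$$
y^*:=\inf_{x\in X}\sup_{\theta\in\Theta}f(x,\theta),\qquad y_m^*:=\inf_{x\in X}\max_{i\le m}f(x,\theta_i).
$$

As in [ACB19], the failure probability and the smallest tail probability are

$$
\beta(m,\epsilon):=\mathbb P^m(y_m^*\le y^*-\epsilon),\qquad p_*(\epsilon):=\inf_{x\in X}\mathbb P\big(f(x,\cdot)>y^*-\epsilon\big).
$$

### §1.2. The optimal sample size

Throughout the article,

$$
0<\epsilon\le B,\qquad 0<\tau,\beta\le\tfrac14,\qquad \ell:=\min\{n,\ln(1/\tau)\}. \tag{1.1}
$$

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

**Definition 1.1.** A problem $(X,f,\mathbb P)$ is *admissible* if $p_*(\epsilon/4)\ge\tau$ and every $f(x,\cdot)$ belongs to $\mathcal T$ and has norm at most $B$. The *optimal sample size* $m^*$ is the least $m\ge1$ such that $\beta(m,\epsilon)\le\beta$ for every admissible problem.

Thus $m^*$ is the best a priori bound that uses the same data as the bound for bandlimited costs in [ACB19].

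### §1.3. Prior work and contributions

Sample sizes for convex programs go back to [CG08] and its predecessors, and were related to optimal values in [ESL15]. Without convexity, two bounds serve as our benchmarks. The first comes from a covering of the costs in the uniform norm.

**Theorem 1.2** ([ACB19, §3.2]). *For an admissible problem, $\beta(m,\epsilon)\le\beta$ whenever*

$$
m\ge\frac1\tau\Big(2q\ln\frac B\epsilon+(2q-1)\ln q+q\ln(32\pi)+\ln\frac1\beta\Big).
$$

The second holds because the sets $\{g>0\}$, $g\in\mathcal T$, have Vapnik–Chervonenkis dimension at most $q$. See [ATC09] for bounds of this kind in scenario optimization.

**Theorem 1.3** ([BEHW89]). *We have $m^*\le \frac C\tau\big(q\ln\frac1\tau+\ln\frac1\beta\big)$.*

The accuracy $\epsilon$ acts as a margin. Margins in scenario programs are studied in [Lau23], and nets with margin in [AHMW26]. The optimal dimension-free margin bound [LS25] has leading term of order $q(B/\epsilon)^2\ln(1/\tau)/\tau$ in our setting, so it does not improve on Theorem 1.3 in the range (1.1). The lower bounds for half-spaces in [KMP16, GKL20] use freely chosen point configurations and do not determine $m^*$. A different high-dimensional obstruction for $\mathcal T$, concerning discretization of the uniform norm, appears in [DP26, §4].

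Our ***first contribution*** is the order of $m^*$.

**Theorem 1.4.** *For all $n,M\ge1$ and all parameters as in (1.1),*

$$
c\le\frac{\tau m^*}{q\min\Big\{\ln\dfrac1\tau,\ \ln\dfrac{eB\sqrt\ell}{\epsilon}\Big\}+\ln\dfrac1\beta}\le C.
$$

Our ***second contribution*** is its leading constant in high dimensions.

**Theorem 1.5.** *For every $\zeta\in(0,1)$ there is $n_0$, depending only on $\zeta$, with the following property. If (1.1) holds, $n\ge n_0$ and $\ln(1/\tau)\ge n_0\ln(eB/\epsilon)$, then for every $M\ge1$,*

$$
1-\zeta\le\frac{\tau m^*}{\dfrac q2\ln\dfrac B\epsilon+\dfrac q4\ln\ell+\ln\dfrac1\beta}\le1+\zeta.
$$

In this regime, the coefficient $2q$ of $\ln(B/\epsilon)$ in Theorem 1.2 can be divided by four and no more. The term $(2q-1)\ln q$, which has order $qn\ln Q$, shrinks to $\frac q4\ln\ell$ but does not disappear. For instance, take $\epsilon=B$ and $\beta=1/4$. If $n\to\infty$ and $\tau\to0$, then

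$$
m^*\sim\frac q{4\tau}\ln\ln\frac1\tau\quad\text{for }\tau\ge e^{-n},\qquad m^*\sim\frac q{4\tau}\ln n\quad\text{for }\tau\le e^{-n}.
$$

*Remark 1.6.* By comparison of volumes, a uniform $\epsilon$-cover of the ball of radius $B$ in $\mathcal T$ has at least $(B/\epsilon)^q$ elements. In the regime of Theorem 1.5, a union bound over such a cover therefore loses at least a factor of two on the accuracy term, however well the covering number is estimated.

*Remark 1.7.* Like Theorem 1.2, our results range over all sampling measures. The measures in our lower bounds are nearly atomic, and we make no claim of sharpness for uniform sampling. Outside the regime of Theorem 1.5 we determine only the order of $m^*$.

By scaling, **we take $B=1$ from now on**.

## §2. An obstruction to smaller samples

We use three standard objects.

- The Dirichlet kernel $D_\theta\in\mathcal T$ satisfies $\langle g,D_\theta\rangle=g(\theta)$ and $\|D_\theta\|^2=D_\theta(\theta)=\max D_\theta=q$.
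- The grid $\Gamma:=(Q^{-1}\mathbb Z/\mathbb Z)^n$ has $q$ points, and $D_z(z')=0$ for distinct $z,z'\in\Gamma$. For a product of two elements of $\mathcal T$, integration in any variable may be replaced by averaging over the grid in that variable.
- The normalized Fejér kernel $F_N(s):=\big(\sin(\pi Ns)/(N\sin\pi s)\big)^2$ has degree $N-1$ and mean $1/N$. It satisfies $\sum_{j=1}^NF_N(s-j/N)=1$.

All our lower bounds pass through the next lemma.

**Lemma 2.1.** *Let $0<t\le\sqrt q$, and let $\mathcal G$ be a finite subset of the unit ball of $\mathcal T$. Let $\mathbb P$ be a probability measure, not necessarily fully supported, such that*

$$
\mathbb P(\{0\})\ge\tfrac12,\qquad \mathbb P\big(\{g\ge t\}\setminus\{0\}\big)\ge\tau\quad\text{for all }g\in\mathcal G.
$$

*Suppose that, with probability greater than $\beta$, some $g\in\mathcal G$ satisfies $\max_{i\le m}g(\theta_i)\le t-\epsilon$. Then $m^*>m$.*

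*Proof.* Adjoin to $\mathcal G$ the function $tD_0/q$. It has norm at most $1$ and attains its maximum $t$ at $0$. Take the resulting finite subset of $\mathcal T\cong\mathbb R^q$ as $X$, and put $f(g,\theta):=g(\theta)$. Then $y^*=t$.

Remove a small mass from the atom at $0$ and spread it uniformly over $\Theta$. The problem is now admissible. If the mass is small enough, we still have $\beta(m,\epsilon)>\beta$. The assertion follows because $\beta(m,\epsilon)$ is nonincreasing in $m$. ∎

### §2.1. Two elementary examples

**Example 2.2.** Give mass $2\tau/(q-1)$ to each point of $\Gamma\setminus\{0\}$, and the remaining mass to $0$. Let $t=1$. Let $\mathcal G$ consist of the functions $q^{-1}\sum_{z\in S}D_z$, where $S\subset\Gamma\setminus\{0\}$ and $|S|=(q-1)/2$. On $\Gamma$, such a function is the indicator of $S$.

If $m\le(q-1)/(8\tau)$, Markov's inequality shows that some $S$ is missed with probability at least $1/2$. Moreover, a fixed $S$ is missed with probability $(1-\tau)^m$. Lemma 2.1 gives

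$$
\tau m^*\ge c\big(q+\ln(1/\beta)\big).
$$

**Example 2.3.** This is a quantitative form of the classical neighborliness of the trigonometric moment curve. Restriction to the curve $s\mapsto(s,Qs,\dots,Q^{n-1}s)$ maps $\mathcal T$ isometrically onto the univariate trigonometric polynomials of degree at most $(q-1)/2$. We may therefore construct $\mathcal G$ and $\mathbb P$ on the circle.

Suppose first that $q\ge5$. Put

$$
N:=\lfloor(q-1)/4\rfloor,\qquad z_j:=(j+\tfrac14)/N,\qquad I_j:=[z_j,z_j+1/(100N)]\quad(1\le j\le N).
$$

For any points $w_j\in I_j$, the matrix $(F_N(w_i-z_j))_{i,j}$ is stochastic with diagonal entries at least $3/4$. Its inverse thus has $\ell^\infty$ operator norm at most $2$. Since $|\cos(2\pi Nw_i)|\le0.063$, there are coefficients $|a_j|\le0.13$ such that

$$
\chi(s):=\cos(2\pi Ns)-\sum_ja_jF_N(s-z_j)
$$

vanishes at every $w_j$. The sum is bounded by $0.13$, and by Bernstein's inequality its derivative is bounded by $0.13\cdot2\pi N$. Hence

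$$
|\chi|\le1.13,\qquad|\chi(0)|\ge0.87,\qquad|\chi'|\ge3N\text{ on each }I_j.
$$

For $q=3$, the same bounds hold with $N=1$, $z_1=1/2$ and $\chi(s)=\sin\pi(s-w_1)$. In both cases $N\ge q/8$, and $g:=1-\chi^2$ has degree at most $(q-1)/2$ and norm at most $1$.

Put $L:=\lfloor\min\{1/(4\tau),\,1/(40\sqrt\epsilon)\}\rfloor$, and suppose that $L$ exceeds a large absolute constant. The $j$th *cluster* consists of the points $z_j+i/(100NL)$, $1\le i\le L$. Give each cluster point mass $2\tau/N$, and give the remaining mass to $0$.

To form a member of $\mathcal G$, choose $w_j$ in the $j$th cluster for at least half of the indices, and let $w_j=z_j$ for the others. Then $g=1$ at the chosen points, while $g\le1-\epsilon$ at $0$ and at all other cluster points.

Let $m=\lfloor N\ln L/(64\tau)\rfloor$. With probability at least $15/16$, a given cluster receives at most $\frac12L\ln L$ samples. By the coupon collector theorem, the probability that all its points are sampled is then at most $1/4$. So, with probability at least $1/2$, at least half of the clusters contain an unsampled point. Lemma 2.1 gives $\tau m^*\ge cq\ln L$.

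Example 2.2 covers bounded $L$. Together, the examples show that

$$
\tau m^*\ge c\Big(q\min\Big\{\ln\frac1\tau,\ln\frac e\epsilon\Big\}+\ln\frac1\beta\Big). \tag{2.1}
$$

### §2.2. The high-dimensional obstruction

The main result of this section is the following.

**Theorem 2.4.** *For every $\zeta\in(0,1)$ there is $k_0(\zeta)$ with the following property. If (1.1) holds with $B=1$, and $k$ is an integer with $k_0\le k\le n$ and $\tau\le(\epsilon/\sqrt k)^k$, then*

$$
\tau m^*\ge(1-\zeta)\Big(\frac q2\ln\frac{\sqrt k}\epsilon+\ln\frac1\beta\Big).
$$

> **Outline of the construction**
>
> **(I)** In $k$ variables, the suitably scaled gradient of a random polynomial is about $\sqrt k$ times its value. On a small sphere, the polynomial therefore singles out one direction with a large margin.
>
> **(II)** We place spherical codes around many grid points. The selected code points jointly carry entropy close to $\frac q2\ln(\sqrt k/\epsilon)$.
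>
> **(III)** Some selection almost avoids the sample. We remove its few sampled points by subtracting Fejér kernels.

Fix a small $r>0$. We assume throughout that $k$ is sufficiently large in terms of $r$ alone. Put

$$
\gamma:=\frac\epsilon{\sqrt k},\qquad\phi:=\sqrt{\gamma/r},\qquad N:=\Big\lceil\frac q{r^2k}\Big\rceil,\qquad\sigma:=2\pi\sqrt{M(M+1)/3}.
$$

Then $\phi\le r^{-1/2}k^{-1/4}$ is small, $N\le2q/(r^2k)\le q$, and $\sigma\ge Q$. For $g\in\mathcal T$ and $z\in\Gamma$, write

$$
g_z(v):=g\big(z+(v,0)/\sigma\big),\qquad v\in\mathbb R^k.
$$

Let $G$ be a standard Gaussian vector in $\mathcal T$, and put $h:=G/\sqrt{qk}$. We write $\Pr$ for probabilities that do not concern the scenarios.

We need three lemmas, which are proved in Appendix A.

**Lemma 2.5.** *For each $z\in\Gamma$ there is an event of probability at least $1-Cr$, on which we call $z$ good, with the following property. There are $s\in[3r/4,3r/2]$, $\lambda\in[0.8,1.2]$ and a unit vector $u$, all measurable in $h$, such that:*

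(a) *$|\nabla h_z|\le1.2$ and $\|\nabla^2h_z\|_{\rm op}\le1/(20r)$ on $\{|v|\le2r\}$;*

(b) *$\nabla h_z(su)=\lambda u$;*

(c) *$\frac r4|u'-u|^2\le r-h_z(su')\le r|u'-u|^2$ for every unit vector $u'$.*

**Lemma 2.6.** *There is a set $\mathcal Z\subset\Gamma$ of $N$ nodes such that, for every $J\subset\mathcal Z$ and all fixed $v_z,a_z\in\mathbb R^k$ with $|v_z|\le2r$,*

$$
\Pr\big(|\nabla h_z(v_z)-a_z|\le3\phi\text{ for all }z\in J\big)\le(5/r)^q\,\phi^{(|J|/N-14r)q}.
$$

The third lemma is a single step of the minimal fragment argument of Park and Pham [PP24], which builds on [ALWZ21].

**Lemma 2.7.** *Let $S$ be a random $N'$-element subset of a finite set $Z$, and let $\mathcal F$ be the support of its law. Suppose that $\Pr(T\subset S)\le\kappa^{-|T|}$ for all $T\subset Z$. Let $\eta>0$ satisfy $\varrho:=5e/(\eta\kappa)<1$, and let $W$ contain each point of $Z$ independently with probability $\varrho$. Then, with probability at least $3/4$, some $S'\in\mathcal F$ satisfies $|S'\setminus W|\le\eta N'$.*

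*Proof of Theorem 2.4.*

**Step 1: clusters.** Take a maximal $\phi$-separated subset of the unit sphere of $\mathbb R^k$. It has at most $(3/\phi)^k$ points, and at most $15^k$ of them lie within $7\phi$ of any given one. Color it greedily with $15^k$ colors, so that points of equal color are at least $7\phi$ apart.

Let $z\in\mathcal Z$ be good, with $s,\lambda,u$ as in Lemma 2.5. Let $c_z$ be a net point nearest to $u$. Round $s$ to the nearest multiple $\bar s_z$ of $\gamma$, and $\lambda$ to the nearest multiple $\bar\lambda_z$ of $\phi$. Then $\bar s_z\in[r/2,2r]$ and $|\bar s_zc_z-su|\le2r\phi$. Since $\gamma=r\phi^2$, Lemma 2.5 gives

$$
r-2\gamma\le h_z(\bar s_zc_z)\le r+\gamma,\qquad h_z(\bar s_zc')\le r-8\gamma, \tag{2.2}
$$

for every net point $c'\ne c_z$ of the same color as $c_z$. It also gives

$$
|\nabla h_z(\bar s_zc_z)-\bar\lambda_zc_z|\le3\phi. \tag{2.3}
$$

The *label* of a good node consists of $\bar s_z$, $\bar\lambda_z$ and the color of $c_z$. All other nodes receive the label "bad". There are at most $C^k\phi^{-3}$ possible labels.

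By Markov's inequality and symmetry, the following three conditions hold together with probability at least $1/8$:

$$
\|h\|\le2/\sqrt k,\qquad h(0)\le0,\qquad\text{at most }CrN\text{ nodes are bad}. \tag{2.4}
$$

Hence there is an event $E$, of probability at least $\frac18(C^k\phi^{-3})^{-N}$, on which (2.4) holds and all labels are constant. Since $N\le2q/(r^2k)$, for large $k$ we have

$$
(5/r)^q/\Pr(E)\le\phi^{-rq}. \tag{2.5}
$$

For a node $z$ that is good on $E$, define its *cluster* as the set of points $z+(\bar s_zc',0)/\sigma$, where $c'$ ranges over the color class in its label. These clusters are deterministic, pairwise disjoint, and do not contain $0$. On $E$, the polynomial $h$ selects one point in each cluster, namely the one given by $c_z$. Let $S(h)$ be the set of selected points. By (2.3), (2.5) and Lemma 2.6, every set $T$ of cluster points satisfies

$$
\Pr\big(T\subset S(h)\mid E\big)\le\phi^{(|T|/N-15r)q}. \tag{2.6}
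$$

**Step 2: a well-spread family of selections.** Put $\kappa:=\phi^{-(1-\sqrt r)q/N}$. Following a device from [ALWZ21], choose $T_0$ to maximize $\kappa^{|T|}\Pr(T\subset S(h)\mid E)$. The empty set shows that the maximum is at least $1$, so (2.6) gives $|T_0|\le15\sqrt rN$.

Condition on $E':=E\cap\{T_0\subset S(h)\}$, and discard the clusters that meet $T_0$. There remain $N'\ge(1-C\sqrt r)N$ clusters. Let $Z$ be their union. By maximality,

$$
\Pr\big(T\subset S(h)\mid E'\big)\le\kappa^{-|T|}\qquad\text{for all }T\subset Z. \tag{2.7}
$$

Let $\mathcal F$ be the support of the conditional law of $S(h)\cap Z$. For each $S\in\mathcal F$, fix one realization $h_S$ of $h$ in $E'$ that produces it.

**Step 3: switching off a few points.** Define $F\in\mathcal T$ by

$$
F(\theta):=\prod_{j\le k}F_{M+1}(\theta_j)\prod_{j>k}\frac{\sin\pi Q\theta_j}{Q\sin\pi\theta_j},
$$

where, in this formula, $\theta_j$ denotes a coordinate. Let $Y\subset\Theta$ consist of the points whose last $n-k$ coordinates are multiples of $1/Q$. This is a subgroup containing $Z$. On $Y$, the function $F$ is nonnegative, equals $1$ at $0$, and has mean $(M+1)^{-k}Q^{k-n}\le2^k/q$.

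The points of a set $S\in\mathcal F$ lie within $1/(2Q)$, in each coordinate, of distinct grid points. Also $F_{M+1}(s)\le\min\{1,(Qs)^{-2}\}$ for $|s|\le1/2$. Summing one coordinate at a time, we obtain an absolute constant $C_1\ge1$ such that

$$
\sum_{w\in S}F(\theta-w)\le C_1^k\qquad(\theta\in Y). \tag{2.8}
$$

Put $\eta:=r/(81(2C_1)^k)$. For $V\subset S\in\mathcal F$ with $|V|\le\eta N'$, define

$$
\Phi_V:=\sum_{w\in V}F(\cdot-w),\qquad g_{S,V}:=h_S-9\gamma\Phi_V.
$$

The number $\|\Phi_V\|^2$ is the mean of $\Phi_V^2$ over $Y$. By (2.8) it is at most $(2C_1)^k|V|/q\le1/81$. Hence $\|g_{S,V}\|\le3/\sqrt k$.

Since $F$ is even, (2.8) also gives $\sum_{w\in S}\Phi_V(w)\le C_1^k|V|$. Therefore $\Phi_V\le1/9$ at all but $rN'$ points of $S$. From (2.2) and (2.4) we conclude that

$$
\begin{aligned}
g_{S,V}&\ge r-3\gamma&&\text{at no fewer than }(1-r)N'\text{ points of }S,\\
g_{S,V}&\le r-8\gamma&&\text{on }V\cup(Z\setminus S)\cup\{0\}.
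\end{aligned} \tag{2.9}
$$

Let $\mathcal G$ consist of the functions $\frac{\sqrt k}3g_{S,V}$, and let $t:=\frac{\sqrt k}3(r-3\gamma)$. After this scaling, the gap between the two levels in (2.9) is $5\epsilon/3$.

Give each point of $Z$ the mass $\mu:=\tau/((1-r)N')$. Because $\tau\le\gamma^k$, the total mass is at most

$$
2\tau(3/\phi)^k\le2(3\sqrt\gamma)^k\le\tfrac12.
$$

Give the remaining mass to $0$. Then $\mathcal G$, $t$ and $\mathbb P$ are as in Lemma 2.1.

**Step 4: the sample.** We have $\ln\kappa\ge\frac14r^2k\ln(1/\phi)$, whereas $\ln(5e/\eta)\le Ck+\ln(1/r)$. For large $k$, the number $\varrho:=5e/(\eta\kappa)$ therefore satisfies $\ln(1/\varrho)\ge(1-r)\ln\kappa$. Put $\bar m:=\mu^{-1}\ln(1/\varrho)$. Then

$$
\tau\bar m=(1-r)N'\ln\frac1\varrho\ge(1-C\sqrt r)\,q\ln\frac1\phi\ge(1-C\sqrt r)\,\frac q2\ln\frac1\gamma. \tag{2.10}
$$

Draw a Poisson number of scenarios, with mean $\bar m$. Each point of $Z$ is then unsampled independently with probability $\varrho$. By (2.7) and Lemma 2.7, with probability at least $3/4$, some $S\in\mathcal F$ has at most $\eta N'$ sampled points.

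By Chebyshev's inequality, the Poisson number is at least $m_1:=\lfloor(1-r)\bar m\rfloor$ with probability at least $3/4$. So such an $S$ exists after exactly $m_1$ scenarios with probability at least $1/2$. Choose one, and let $V$ be its set of sampled points.

A further $m_2$ scenarios all avoid $S$ with probability $(1-\tau')^{m_2}$, where $\tau':=\tau/(1-r)$. In that case, (2.9) shows that $\frac{\sqrt k}3g_{S,V}\le t-\epsilon$ on the entire sample.

Let $m_2\ge0$ be the largest integer with $\frac12(1-\tau')^{m_2}>\beta$. Lemma 2.1 gives

$$
m^*\ge m_1+m_2+1\ge(1-r)\bar m-1+\frac{\ln(1/(2\beta))}{-\ln(1-\tau')}.
$$

For large $k$ we have $\tau\le r$, so (2.10) yields

$$
\tau m^*\ge(1-C\sqrt r)\Big(\frac q2\ln\frac1\gamma+\ln\frac1\beta\Big).
$$

It remains to choose $r$ with $C\sqrt r\le\zeta$. ∎

## §3. A matching finite sample guarantee

To avoid the loss described in Remark 1.6, we cover the sets on which the costs are large. Each cost is paired with the barycenter of its upper tail, and we take a net for a weighted sum of the two.

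This adapts the use of position plus normal in the approximation of convex bodies by Dudley [Dud74] and by Bronshtein and Ivanov [BI75]. The barycenters lie in a zonoid trimmed region in the sense of [KM97].

### §3.1. Background

For a probability measure $\nu$ on $\Theta$, put $b_\nu:=\int D_\theta\,d\nu(\theta)$, so that $\langle g,b_\nu\rangle=\int g\,d\nu$. Define

$$
R:=\sqrt{\min\{n\ln(en),\ln(1/\tau)\}},\qquad\text{so that }1\le R^2\le\ell\ln(e\ell).
$$

The following two lemmas use standard methods and are proved in Appendix B.

**Lemma 3.1.** *For every $\mathbb P$, the set of vectors $b_\nu$, where $\nu$ ranges over probability measures with $\nu\le\mathbb P/\tau$, can be covered by $C^q$ balls of radius $R$ in $\mathcal T$.*

**Lemma 3.2.** *Let $\nu$ be a probability measure and $s\ge10$ an integer. Let $\mathcal H$ be a countable family of sublevel sets of elements of $\mathcal T$, each of $\nu$-measure at most $1/s$. For $j\ge0$, the probability that some member of $\mathcal H$ contains all of $j$ i.i.d. points with law $\nu$ is at most $2s^q(9/s)^j$.*

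### §3.2. The guarantee

**Theorem 3.3.** *Assume (1.1) with $B=1$. For every admissible problem and all integers $s\ge10$ and $m\ge1$,*

$$
\beta(m,\epsilon)\le(Cs^{3/2})^q\,(R/\epsilon)^{q/2}\exp\big(-(1-9/s)m\tau\big).
$$

*Proof.* Let $K$ be a countable dense subset of $\{f(x,\cdot):x\in X\}$. Put $a:=y^*-\epsilon/4$ and $H_g:=\{g\le a-\epsilon/2\}$. If $y_m^*\le y^*-\epsilon$, the entire sample lies in $H_g$ for some $g\in K$.

For $g\in K$ we have $\mathbb P(g>a)\ge\tau$. So there are a quantile $a_g\ge a$ and a measurable function $\psi_g:\Theta\to[0,1]$ such that

$$
\psi_g=1\text{ on }\{g>a_g\},\qquad\psi_g=0\text{ on }\{g<a_g\},\qquad\int\psi_g\,d\mathbb P=\tau.
$$

Write $\nu_g:=\psi_g\mathbb P/\tau$ and $b_g:=b_{\nu_g}$. For $g,g'\in K$,

$$
\tau\langle g-g',b_g-b_{g'}\rangle=\int(\psi_g-\psi_{g'})(g-a_g)\,d\mathbb P+\int(\psi_{g'}-\psi_g)(g'-a_{g'})\,d\mathbb P.
$$

Both integrands are nonnegative. On $H_g$, the first is at least $\epsilon\psi_{g'}/2$. With $w_g:=Rg+b_g$, it follows that

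$$
\|w_g-w_{g'}\|^2\ge4R\langle g-g',b_g-b_{g'}\rangle\ge2R\epsilon\,\nu_{g'}(H_g). \tag{3.1}
$$

By Lemma 3.1, the vectors $w_g$ lie in $C^q$ balls of radius $2R$. Take a maximal $\sqrt{2R\epsilon/s}$-separated subset of them, indexed by $K'\subset K$. Comparing volumes in each ball gives

$$
|K'|\le\big(C\sqrt{sR/\epsilon}\big)^q.
$$

By (3.1), for every $g\in K$ there is $g'\in K'$ with $\nu_{g'}(H_g)\le1/s$.

Fix $g'\in K'$, and retain each scenario $\theta_i$ independently with probability $\psi_{g'}(\theta_i)$. The number retained is binomial with parameters $m$ and $\tau$. Given this number, the retained points are i.i.d. with law $\nu_{g'}$. By Lemma 3.2, the probability that they all lie in some $H_g$ with $\nu_{g'}(H_g)\le1/s$ is at most

$$
2s^q(1-\tau+9\tau/s)^m.
$$

Summing over $g'\in K'$ proves the theorem. ∎

### §3.3. Proofs of the main theorems

Theorem 3.3 shows that, for every integer $s\ge10$,

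$$
\tau m^*\le\tau+\frac1{1-9/s}\Big(\frac q2\ln\frac1\epsilon+\frac q4\ln\ell+\frac q4\ln\ln(e\ell)+q\ln(Cs^{3/2})+\ln\frac1\beta\Big). \tag{3.2}
$$

*Proof of Theorem 1.5.* The hypotheses give $\ell\ge n_0$. The upper bound follows from (3.2) by choosing first $s$ and then $n_0$ large.

For the lower bound, put

$$
\Lambda:=\ln(\sqrt\ell/\epsilon),\qquad k:=\min\big\{n,\lfloor\ln(1/\tau)/\Lambda\rfloor\big\}.
$$

We have

$$
\tfrac12\ln n_0\le\Lambda\le n_0^{-1}\ln(1/\tau)+\tfrac12\ln\ln(1/\tau).
$$

Thus $\Lambda$ and $k$ tend to infinity with $n_0$, uniformly in the other parameters. For large $n_0$ we also have $\ell/(2\Lambda)\le k\le\ell$. Consequently,

$$
\Lambda-\tfrac12\ln(2\Lambda)\le\ln(\sqrt k/\epsilon)\le\Lambda\le k^{-1}\ln(1/\tau).
$$

So Theorem 2.4 applies, and using it with $\zeta/2$ gives the assertion. ∎

*Proof of Theorem 1.4.* The upper bound follows from Theorem 1.3 and from (3.2) with $s=18$.

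For the lower bound, let $n_0$ be the constant of Theorem 1.5 for $\zeta=1/2$. If the hypotheses of that theorem hold, its lower bound together with Example 2.2 suffices. Otherwise $n<n_0$ or $\ln(1/\tau)<n_0\ln(e/\epsilon)$. In either case,

$$
\min\Big\{\ln\frac1\tau,\ln\frac{e\sqrt\ell}\epsilon\Big\}\le C\min\Big\{\ln\frac1\tau,\ln\frac e\epsilon\Big\},
$$

and (2.1) suffices. ∎

## Appendix A. Proofs of Lemmas 2.5, 2.6 and 2.7

Let $\xi$ be uniform on $[-M,M]^n\cap\mathbb Z^n$, and put $\omega:=(2\pi/\sigma)(\xi_1,\dots,\xi_k)$. The coordinates of $\omega$ are independent and symmetric, have variance $1$, and are bounded by $\sqrt3$. In particular, $\mathbb E\langle\omega,v\rangle^6\le C|v|^6$.

A real linear functional $\mathcal L$ on $\mathcal T$, extended complex-linearly, satisfies

$$
\|\mathcal L\|^2=q\,\mathbb E\big|\mathcal L(e^{2\pi i\langle\xi,\cdot\rangle})\big|^2,\qquad\operatorname{Var}\mathcal L(h)=\frac{\|\mathcal L\|^2}{qk}. \tag{A.1}
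$$

*Proof of Lemma 2.5.* Call $z$ good if

$$
|h_z(0)|\le\frac r{10},\qquad0.9\le|\nabla h_z(0)|\le1.1,\qquad\sup_{|v|\le1}\|\nabla^2h_z(v)\|_{\rm op}\le\frac1{20r}.
$$

By (A.1), $h_z(0)$ has law $N(0,1/k)$ and $\nabla h_z(0)$ has law $N(0,I_k/k)$. For large $k$, the probability that one of the first two conditions fails is at most $r$.

For the third, consider the centered Gaussian process $X_{v,u}:=\partial_u^2h_z(v)$, with $|v|\le1$ and $|u|=1$. By (A.1), Hölder's inequality and the moment bound,

$$
\begin{aligned}
\mathbb E|X_{v,u}-X_{v',u'}|^2
&=\frac1k\,\mathbb E\big|\langle\omega,u\rangle^2e^{i\langle\omega,v\rangle}-\langle\omega,u'\rangle^2e^{i\langle\omega,v'\rangle}\big|^2\\
&\le\frac Ck\big(|v-v'|^2+|u-u'|^2\big).
\end{aligned}
$$

The Sudakov–Fernique inequality says that, among centered Gaussian processes, smaller increment variances give a smaller expected supremum [Ver18, Chapter 7]. Comparison with a linear process on $\mathbb R^{2k}$ gives $\mathbb E\sup X_{v,u}\le C$. By symmetry and the bound on the variances, $\mathbb E\sup|X_{v,u}|\le C$ as well. Thus the third condition fails with probability at most $Cr$.

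Now let $z$ be good. On $\{|v|\le2r\}$ we have $|\nabla h_z(v)-\nabla h_z(0)|\le0.1$, which gives (a). Along the direction of $\nabla h_z(0)$, the slope in this ball is at least $0.8$. Hence a point $su$ of $\{h_z\ge r\}$ nearest to the origin, with $|u|=1$, satisfies

$$
0.9r/1.2\le s\le1.1r/0.8.
$$

This point maximizes $h_z$ on the ball of radius $s$, and $h_z(su)=r$. This proves (b).

For a unit vector $u'$ we have $\langle u,u'-u\rangle=-|u'-u|^2/2$. Taylor's formula therefore gives

$$
\Big|r-h_z(su')-\frac{\lambda s}2|u'-u|^2\Big|\le\frac{s^2}{40r}|u'-u|^2,
$$

which implies (c). By (c), the nearest point is unique, and so it is measurable in $h$. ∎

*Proof of Lemma 2.6.* Write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

**Choice of nodes.** Let $\Sigma_z$ be the symmetric operator on $\mathcal T$ with quadratic form $|\nabla g_z(0)|^2/k$. By (A.1), it is $q/k$ times an orthogonal projection of rank $k$. Thus $\|\Sigma_z\|_{\rm HS}^2=q^2/k$.

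The average $\bar\Sigma$ of $\Sigma_z$ over $\Gamma$ is the Fourier multiplier $|\omega|^2/k$. Hence

$$
\|\bar\Sigma-I\|_{\rm HS}^2=q\operatorname{Var}(\omega_1^2)/k\le2q/k.
$$

For an $N$-element set $\mathcal Z\subset\Gamma$, define

$$
Ag:=(Nk)^{-1/2}\big(\nabla g_z(0)\big)_{z\in\mathcal Z},\qquad\text{so that }A^*A=\frac1N\sum_{z\in\mathcal Z}\Sigma_z.
$$

Choose $\mathcal Z$ uniformly at random. Sampling without replacement has no greater variance than sampling with replacement, so

$$
\mathbb E\|A^*A-I\|_{\rm HS}^2\le\frac{q^2}{Nk}+\frac{2q}k\le3r^2q.
$$

Fix a set $\mathcal Z$ satisfying this bound. Since $Nk\ge q$, and $|x-1|\le|x^2-1|$ for $x\ge0$, the polar decomposition gives an isometry $U$ with $\|A-U\|_{\rm HS}^2\le3r^2q$.

**Displaced nodes.** Given $J$ and $(v_z)$, put $\alpha:=|J|/N$ and

$$
A_vg:=(Nk)^{-1/2}\big(\nabla g_z(v_z)\big)_{z\in J}.
$$

Let $P_J$ be the projection onto the blocks indexed by $J$. By (A.1), $\|A_v\|_{\rm HS}^2=\alpha q$ and

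$$
\|A_v-P_JA\|_{\rm HS}^2=\frac q{Nk}\sum_{z\in J}\mathbb E\big[|\omega|^2|e^{i\langle\omega,v_z\rangle}-1|^2\big]\le12r^2q.
$$

So $A_v$ is within $6r\sqrt q$ of the contraction $P_JU$ in Hilbert–Schmidt norm. Testing on right singular vectors shows that the singular values $s_1,\dots,s_q$ of $A_v$ satisfy $\sum_i(s_i-1)_+^2\le36r^2q$.

Let $d$ be the number of singular values that are at least $r$. The triangle inequality in $\mathbb R^q$ gives

$$
\sqrt{\alpha q}\le\sqrt d+r\sqrt q+6r\sqrt q,\qquad\text{hence }d\ge(\alpha-14r)q.
$$

**Small-ball estimate.** On the event in the lemma, $A_vG$ lies within $3\phi\sqrt q$ of a fixed vector. The projection of $G$ onto the top $d$ right singular directions then lies within $\rho\sqrt q$ of a fixed point $x_0$, where $\rho:=3\phi/r\le1$.

The indicator of that ball is at most $\exp\big(q/2-|x-x_0|^2/(2\rho^2)\big)$, and the Gaussian density is at most $(2\pi)^{-d/2}$. The probability is therefore at most

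$$
e^{q/2}\rho^d\le(5/r)^q\phi^{(\alpha-14r)q}.\qquad∎
$$

*Proof of Lemma 2.7.* Take $S$ independent of $W$. Let $T$ be a smallest set of the form $S'\setminus W$, where $S'\in\mathcal F$ and $S'\subset S\cup W$. Then $T\subset S\setminus W$.

For each $U\subset Z$ that contains a member of $\mathcal F$, fix one such member $S_U$. For $U=W\cup T$, we have $S_U\subset S\cup W$ and $S_U\setminus W\subset T$. Minimality forces $T\subset S_U$.

For $T'\subset U$ with $|T'|=j$, we have $\Pr(W=U\setminus T')\le\varrho^{-j}\Pr(W=U)$. Hence

$$
\Pr(|T|=j)\le\sum_U\ \sum_{T'\subset S_U,\ |T'|=j}\Pr(W=U\setminus T')\Pr(T'\subset S)\le\binom{N'}j(\varrho\kappa)^{-j}.
$$

For $j>\eta N'$, the right side is at most $5^{-j}$. Summing gives $\Pr(|T|>\eta N')\le1/4$. ∎

## Appendix B. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* We treat the two possible values of $R$ separately.

Suppose that $R^2=\ln(1/\tau)$. Each $G(\theta)$ has law $N(0,q)$. For $\lambda>0$, Jensen's inequality gives

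$$
\mathbb E\sup_{\nu\le\mathbb P/\tau}\langle G,b_\nu\rangle\le\frac1\lambda\ln\Big(\frac1\tau\,\mathbb E\int e^{\lambda G}\,d\mathbb P\Big)=\frac{R^2}\lambda+\frac{\lambda q}2.
$$

The minimum over $\lambda$ is $R\sqrt{2q}$. Sudakov's inequality [Ver18, Chapter 7] says that a set $U$ can be covered by $\exp\big(CR^{-2}(\mathbb E\sup_{b\in U}\langle G,b\rangle)^2\big)$ balls of radius $R$. This gives the assertion.

Suppose now that $R^2=n\ln(en)$, and note that $R^2\le q$. Let $\Gamma'$ be the grid with $7nM$ points per axis, so that $|\Gamma'|\le(4n)^nq$. By Bernstein's inequality, moving a point to the nearest point of $\Gamma'$ changes the value of $g\in\mathcal T$ by at most $\frac\pi7\|g\|_\infty$. Thus

$$
\langle g,b_\nu\rangle\le\|g\|_\infty\le2\max_{z\in\Gamma'}|g(z)|.
$$

By separation, $b_\nu$ lies in the convex hull of the vectors $\pm2D_z$, $z\in\Gamma'$.

We now use Maurey's empirical method; see [CP88]. Averaging $j$ independent draws from a convex representation of $b_\nu$ shows that $b_\nu$ is within $2\sqrt{q/j}$ of an average of $j$ of these vectors. Take $j=\lceil4q/R^2\rceil\le5q/R^2$. The distance is then at most $R$, and the number of averages is at most

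$$
\binom{2|\Gamma'|+j}j\le\big(e(1+(4n)^nR^2)\big)^j\le e^{CR^2j}\le C^q.\qquad∎
$$

*Proof of Lemma 3.2.* We use the classical double sampling argument. The case $j=0$ is trivial, so let $j\ge1$, and draw $(s-1)j$ additional points.

Suppose that the first $j$ points lie in some $H\in\mathcal H$. By Markov's inequality, with conditional probability at least $1/2$, this set contains at most $2j$ of the additional points. It then contains at most $3j$ points of the combined sample.

By the Sauer–Shelah lemma, the number of subsets of the $sj$ indices cut out by $\mathcal H$ is at most

$$
\sum_{i\le q}\binom{sj}i\le s^q(1+1/s)^{sj}\le s^qe^j.
$$

After a uniformly random permutation, a given subset of size at most $3j$ contains the first $j$ indices with probability at most $(3/s)^j$. By exchangeability, the required probability is at most $2s^q(3e/s)^j\le2s^q(9/s)^j$. ∎
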